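# How Many Needle Variations Does the State Constrained Minimum Principle Require?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The first-order minimax condition of Mayne and Vinter says that no single needle variation gives first-order descent. With pathwise state constraints, it is neither stronger nor weaker than the minimum principle. We study the condition obtained by allowing $k$ needles, for problems with $C^1$ data, a compact control set, a fixed initial state and inequality constraints. It holds for every $k$ if and only if the minimum principle holds, in non-degenerate form, on every terminal subinterval that starts at a point with an inward pointing velocity. The approach to this limit is governed by the contact set. If $N$ intervals of length $\delta$ cover that set and the state constraints have order at least $q$, then $O(N+1)$ needles force the minimum principle up to an error $O(\delta^q)$. For every nonempty closed subset of $[1/2,1]$, a convex problem with that contact set shows this count to be sharp up to constants. We give a conceptual algorithm which, from an admissible start, remains admissible and whose relaxed accumulation points satisfy all these conditions, without convexity or constraint qualifications. For data with Lipschitz derivatives, it reaches error $\epsilon$ in $O(\epsilon^{-2})$ iterations of $O(\epsilon^{-1/q})$ needles each. This order of needles is optimal among methods that take admissible, cost-reducing steps. Finally, for single-input linear systems with inactive control bounds, we relate termination of the hierarchy to the zeros of the transfer function.

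**Keywords** Optimal control · State constraints · Minimum principle · Needle variations · Strong variation algorithms

**Mathematics Subject Classification** 49K15 · 49K35 · 49M05

## 1 Introduction

A strong variation algorithm improves a control by overwriting it on short time intervals, called needles. What can be guaranteed of its limit points depends on the combinations of needles that it examines. The algorithms of Mayne and Polak [9,12] test needles one at a time, as do later mode insertion methods [6]. Mayne and Vinter [10] isolated the resulting optimality condition, the first-order minimax condition, and compared it with the minimum principle. They found it to be strictly weaker when there are only endpoint constraints. When there are state constraints, neither condition implies the other.

Their analysis raises three questions. Which multiplier rule lies behind the extra information in the minimax condition? How many needles must be tested together to recover the minimum principle? Can one algorithm secure both conditions? For finitely many constraints, Carathéodory's theorem answers the second question, much as in block coordinate descent [17]. A state constraint is a continuum of constraints, and that argument no longer applies.

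We answer these questions for the problem studied in [10]. Write $(M_k)$ for the condition that no packet of at most $k$ needles gives first-order descent.

- The conditions $(M_k)$, $k=1,2,\dots$, are together equivalent to the non-degenerate minimum principle on all intervals $[\tau,1]$ for which an inward pointing velocity is available at time $\tau$ (Theorem 5.2).
- For state constraints of order at least $q$, an error $O(\delta^q)$ in the minimum principle is forced by a number of needles proportional to the covering number of the contact set at scale $\delta$ (Theorem 5.1). Up to constants, this is best possible for every contact set in $[1/2,1]$ (Proposition 6.1). In particular, no fixed number of needles suffices in general.
- A conceptual algorithm, started at an admissible process and using a growing number of needles, has only relaxed accumulation points that satisfy every $(M_k)$. For data with Lipschitz derivatives, we bound its iteration count while using the optimal order of needles per iteration (Theorem 7.1).
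- Consider single-input linear systems with an interior initial state, inactive control bounds and a running cost convex in the control. A fixed number of needles suffices if the transfer function has no zeros. If it has a zero, every normal extremal with a strictly complementary boundary arc becomes, after a small change of cost, a non-extremal process satisfying $(M_k)$ (Theorem 8.1).

Packets of needles are the classical route to the minimum principle. The usual proofs pass to the limit over all packets by compactness, without counting needles; see [3]. The non-degenerate principle is due to Dubovitskii and Dubovitskii (see [4]) and to Arutyunov and Aseev [1]; see also [14]. Its necessity on terminal subintervals follows from the principle of optimality. What is new here is its equivalence with the hierarchy $(M_k)$. Convergent algorithms for state constrained problems, based on variations spread over the whole horizon, appear in [13,18,20]. The rounding estimate of [15], with error proportional to the grid size, is the counterpart of our upper bounds for $q=1$ and a uniform grid. We know of no earlier lower bounds on the number of needles under state constraints, or of upper bounds that reflect the order of the constraints and the size of the contact set.

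## 2 Problem Formulation

We consider the problem

$$(S)\ \begin{cases}\text{Minimize } g_0(x(1)) \text{ subject to}\\ \dot x(t)=f(x(t),u(t)),\quad u(t)\in\Omega,\quad\text{a.e. }t\in[0,1],\\ h_l(x(t))\le 0\quad\text{for all }t\in[0,1],\ l=1,\dots,N_s,\\ x(0)=x_0,\quad g_j(x(1))\le 0\quad\text{for } j=1,\dots,r,\end{cases}$$

with state $x\in R^n$. A process is a measurable control together with its trajectory from $x_0$. It is admissible if it satisfies the inequality constraints. The hypotheses of [10] are in force throughout:

- **(H1):** $\Omega$ is a nonempty compact subset of a Euclidean space, and the functions $g_j$ and $h_l$ are $C^1$.
- **(H2):** $f$ and $\nabla_xf$ exist and are continuous, and $|f(x,u)|\le c(1+|x|)$ on $R^n\times\Omega$ for some $c$.

For iteration counts only, we add:

- **(H3):** $\nabla g_j$, $\nabla h_l$ and $\nabla_xf(\cdot,u)$ are locally Lipschitz, uniformly in $u\in\Omega$.

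The state constraints have *order at least $q$* if, for each $l$, there are $C^1$ functions $h_l^0=h_l,h_l^1,\dots,h_l^{q-1}$ such that

$$\nabla h_l^{i-1}(x)\cdot f(x,u)=h_l^i(x)\quad\text{for all }(x,u)\in R^n\times\Omega,\ 1\le i\le q-1.$$

For $q=1$ this is no restriction.

A relaxed control is a measurable family of probability measures on $\Omega$; $f$ and $\nabla_xf$ are extended to such controls by integration. Unless stated otherwise, the nominal admissible process $(\bar x,\bar u)$ may be relaxed.

*Notation.* $S(t,s)$ is the transition matrix of $\dot y=\nabla_xf(\bar x(t),\bar u(t))y$, and

$$\begin{aligned}&\Delta f(t,u):=f(\bar x(t),u)-f(\bar x(t),\bar u(t)),\qquad c_l(t):=\nabla h_l(\bar x(t)),\qquad e_j:=\nabla g_j(\bar x(1)),\\ &I:=\{0\}\cup\{j\ge1: g_j(\bar x(1))=0\},\qquad A_l:=\{t:h_l(\bar x(t))=0\},\qquad A:=\textstyle\bigcup_lA_l.\end{aligned}$$

We call $A$ the contact set. For $\delta\ge0$, $N(A,\delta)$ is the least number of closed intervals of length $\delta$ that cover $A$. The set of Lebesgue points of $t\to f(\bar x(t),\bar u(t))$ in $(0,1)$ is denoted by $\mathcal T$. We write $|E|$ for Lebesgue measure, $a\vee b$ for the maximum, $a^+:=a\vee0$, and $C$ for constants depending only on the data.

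A *multiplier on $[\tau,1]$* is a pair $(\lambda,\mu)$, comprising numbers $\lambda_0,\dots,\lambda_r\ge0$ and nonnegative Borel measures $\mu_l$ on $[\tau,1]$, with $\sum_j\lambda_j+\sum_l\mu_l([\tau,1])=1$. It is *complementary* if $\lambda_j=0$ for $j\notin I$ and $\operatorname{supp}\mu_l\subset A_l$. Its costate is the left continuous function

$$p(t):=S^T(1,t)\sum_j\lambda_je_j+\sum_l\int_{[t,1]}S^T(s,t)c_l(s)\,d\mu_l(s),$$

and its *residual* is

$$R_\tau(\lambda,\mu):=\int_\tau^1\max_{u\in\Omega}\{-p(t)\cdot\Delta f(t,u)\}\,dt-\sum_{j\ge1}\lambda_jg_j(\bar x(1))-\sum_l\int h_l(\bar x(t))\,d\mu_l(t).$$

All three contributions are nonnegative. The residual vanishes exactly when the multiplier is complementary and satisfies the minimum condition

$$p(t)\cdot\Delta f(t,u)\ge0\quad\text{for all }u\in\Omega,\text{ a.e. }t\in[\tau,1].\tag{1}$$

The minimum principle asserts that $R_0(\lambda,\mu)=0$ for some multiplier. We measure its failure on all terminal subintervals at once, by

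$$\Theta(\bar x,\bar u):=\sup_{0\le\tau<1}\ \min_{(\lambda,\mu)}R_\tau(\lambda,\mu).$$

## 3 Analytical Tools

**1. Relaxation.** The relaxed controls form a compact metrizable space in the weak* topology, in which the ordinary controls are dense. Convergence of controls implies uniform convergence of trajectories and transition matrices, and weak* convergence of velocities [19].

**2. Duality.** We use the following case of Fan's minimax theorem [5]. If $X$ is convex, $Y$ is compact and convex, and $\Phi:X\times Y\to R$ is affine in each variable and continuous in the second, then $\inf_X\max_Y\Phi=\max_Y\inf_X\Phi$.

It will be combined with a consequence of Fubini's theorem. If

$$y(t)=S(t,\tau)\xi+\int_\tau^tS(t,s)\Delta f(s,u'(s))\,ds,\qquad t\in[\tau,1],\tag{2}$$

then every multiplier on $[\tau,1]$ satisfies

$$\sum_j\lambda_je_j\cdot y(1)+\sum_l\int c_l\cdot y\,d\mu_l=p(\tau)\cdot\xi+\int_\tau^1p(s)\cdot\Delta f(s,u'(s))\,ds.\tag{3}$$

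**3. Reproducing an Integral with Few Needles.** Part (a) of the next lemma is a standard form of Carathéodory's theorem. Part (b) is a variant of a theorem of Stromquist and Woodall [16].

**Lemma 3.1** *Let $J$ be a compact interval and let $F:J\to R^n$ be integrable.*

*(a) If $J'\subset J$ has full measure, there are at most $n$ distinct points $t_m\in J'$ and weights $\alpha_m>0$ with $\sum\alpha_m\le|J|$ and $\sum\alpha_mF(t_m)=\int_JF$.*

*(b) If $\sigma=2^{-i}$ for an integer $i\ge0$, there is a union $E\subset J$ of at most $n+1$ intervals with $|E|=\sigma|J|$ and $\int_EF=\sigma\int_JF$.*

**Proof** (a): The mean of $F$ lies in the convex hull of $F(J')$. So $\int_JF$ is a finite combination of such values, with nonnegative weights summing to $|J|$. Minimize the sum of the weights over all nonnegative representations that use these same points. A basic solution of this linear program has at most $n$ nonzero weights.

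(b): The Hobby–Rice theorem [7] states that, for an integrable $R^d$-valued function on an interval, at most $d$ cuts produce subintervals that can be sorted into two classes with equal integrals. Argue by induction, starting from $E=J$. Apply the theorem to $(F,1)$ multiplied by the indicator of $E$. The cuts divide $E$ into at most $2(n+1)$ intervals, and one of the two classes contains at most $n+1$ of them. □

**4. First-Order Approximations.** Suppose that a control $u'$ agrees with $\bar u$ outside a set $E$, and let $x'$ be its trajectory. Put

$$D(t):=|E\cap[0,t]|,\qquad y(t):=\int_0^tS(t,s)\Delta f(s,u'(s))\,ds.$$

**Proposition 3.1** *(a) There is a nondecreasing function $\rho$, depending only on the data, with $\rho(0)=0$ and $\rho(d)=o(d)$ as $d\downarrow0$, such that for all $l$, $j$ and $t$*

$$\begin{aligned}|h_l(x'(t))-h_l(\bar x(t))-c_l(t)\cdot y(t)|&\le\rho(D(t)),\\ |g_j(x'(1))-g_j(\bar x(1))-e_j\cdot y(1)|&\le\rho(D(1)).\end{aligned}$$

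*Under (H3) we may, and do, take $\rho(d)=Cd^2$.*

*(b) If the state constraints have order at least $q$, there is $K>0$, depending only on the data, such that*

$$|c_l(t)\cdot S(t,s)\Delta f(s,u)|\le K(t-s)^{q-1}\quad\text{for all } l,\ s\le t,\ u\in\Omega.\tag{4}$$

**Proof** (a): All trajectories lie in a fixed ball. Let $\varpi$ be a common modulus of continuity there for $\nabla g_j$, $\nabla h_l$ and $\nabla_xf(\cdot,u)$. Gronwall's inequality gives $|x'(t)-\bar x(t)|\le CD(t)$. The function $z:=x'-\bar x-y$ satisfies

$$\dot z=\nabla_xf(\bar x,\bar u)z+\big[f(x',u')-f(\bar x,u')-\nabla_xf(\bar x,\bar u)(x'-\bar x)\big].$$

The bracket is bounded by $CD$ on $E$ and by $CD\,\varpi(CD)$ off $E$. The assertions follow with $\rho(d)=Cd(d+\varpi(Cd))$.

(b): Along any solution of the differential equation, $h_l^{i-1}(x(t))=h_l^{i-1}(x(s))+\int_s^th_l^i(x(s'))\,ds'$. Differentiate this identity with respect to $x(s)$, keeping the control $\bar u$. The functions $w_i(t):=\nabla h_l^i(\bar x(t))\cdot S(t,s)\Delta f(s,u)$ then satisfy $\dot w_{i-1}=w_i$ for $1\le i\le q-1$. For the same indices, $w_{i-1}(s)=0$ by the definition of order. Since $w_{q-1}$ is bounded, (4) follows. □

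A *$k$-needle modification* of $\bar u$ replaces $\bar u$ by constants in $\Omega$ on at most $k$ disjoint intervals, of any length. Let $E$ be their union. We call the modification *certified* if

$$\begin{aligned}h_l(\bar x(t))+c_l(t)\cdot y(t)+\rho(D(t))&\le0\quad\text{for all }l\text{ and }t,\\ g_j(\bar x(1))+e_j\cdot y(1)+\rho(D(1))&\le0\quad\text{for }j\ge1.\end{aligned}\tag{5}$$

Its *predicted change* is $e_0\cdot y(1)+\rho(D(1))$. By Proposition 3.1(a), a certified modification is admissible, and its change of cost does not exceed the predicted change. The safety margin $\rho(D(t))$ is zero until the first needle begins.

## 4 Necessary Conditions of Optimality

A *packet* of $\kappa\ge1$ needles consists of times $t_1<\dots<t_\kappa$ in $\mathcal T$, values $\omega_m\in\Omega$ and weights $\alpha_m>0$. Put $t_{\kappa+1}:=1$ and

$$y_m(t):=\sum_{i\le m}\alpha_iS(t,t_i)\Delta f(t_i,\omega_i).$$

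The *$k$-needle minimax condition* requires that, for every packet with $\kappa\le k$,

$$\max_{j\in I}\,e_j\cdot y_\kappa(1)\ \vee\ \max_{l}\ \max_{1\le m\le\kappa}\ \max_{t\in A_l\cap[t_m,t_{m+1}]}c_l(t)\cdot y_m(t)\ \ge0.\tag{$M_k$}$$

A maximum over the empty set is $-\infty$. A packet violating this inequality is a *descent packet*. Condition $(M_1)$ is the first-order minimax condition of [10, Thm. 7.1].

**Theorem 4.1 (The $k$-Needle Minimax Condition)** *Let $(\bar x,\bar u)$ be admissible, and suppose that no admissible $k$-needle modification has lower cost. Then $(M_k)$ holds. In particular, a minimizer for (S) satisfies $(M_k)$ for every $k$.*

The theorem is the case of a constant sequence in the following stability property, which is also needed in Sect. 7.

**Proposition 4.1** *Suppose that $(\bar x,\bar u)$ violates $(M_k)$, and that admissible processes $(x_i,u_i)$ converge to it in the relaxed sense. Then there is $\eta>0$ such that, for all large $i$, $u_i$ has a certified $k$-needle modification with predicted change at most $-\eta$.*

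**Proof** Take a descent packet with $\sum\alpha_m=1$. For small $\sigma>0$, insert the values $\omega_m$ on $[t_m,t_m+\sigma\alpha_m)$. Let $y^\sigma$ be the resulting linearized perturbation of $\bar x$.

We claim that, for some $\gamma>0$ and all small $\sigma$,

$$h_l(\bar x(t))+c_l(t)\cdot y^\sigma(t)\le-2\gamma\sigma\quad\text{for all }l\text{ and }t\ge t_1+\sigma\alpha_1.\tag{6}$$

If not, there are an index $l$, numbers $\sigma_i\downarrow0$ and times $s_i\to t$, with $s_i\ge t_1+\sigma_i\alpha_1$, at which the left side is at least $-o(\sigma_i)$. Since $y^\sigma=O(\sigma)$, we have $t\in A_l$. Since $h_l(\bar x)\le0$, every limit point $\xi$ of $y^{\sigma_i}(s_i)/\sigma_i$ satisfies $c_l(t)\cdot\xi\ge0$. But the $t_m$ are Lebesgue points, so $\xi$ is a convex combination of those $y_m(t)$, $m\ge1$, for which $t\in[t_m,t_{m+1}]$. This contradicts the descent property and proves (6).

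After reducing $\gamma$, we have in the same way $e_0\cdot y^\sigma(1)\le-2\gamma\sigma$ and $g_j(\bar x(1))+e_j\cdot y^\sigma(1)\le-2\gamma\sigma$ for $j\ge1$.

Next consider the first needle. If $t_1\in A_l$, then $h_l(\bar x(\cdot))$ is maximal at $t_1$, and so $c_l(t_1)\cdot\dot{\bar x}(t_1)=0$. Hence

$$c_l(t_1)\cdot f(\bar x(t_1),\omega_1)<0\quad\text{whenever }t_1\in A_l.\tag{7}$$

Choose $\gamma'>0$ and a ball $U$ about $\bar x(t_1)$ such that, for each $l$, either $h_l\le-\gamma'$ on $U$ or $\nabla h_l\cdot f(\cdot,\omega_1)\le-\gamma'$ on $U$. Insert the same needles into $u_i$, and call the new trajectory $x_i'$. For small $\sigma$ and large $i$, it stays in $U$ during the first needle, so that $h_l(x_i'(t))\le-\gamma'(t-t_1)$ there. By Proposition 3.1(a), the first expression in (5), formed along $(x_i,u_i)$, is then at most

$$-\gamma'(t-t_1)+2\rho(t-t_1),$$

which is nonpositive for small $\sigma$. Before $t_1$, that expression is $h_l(x_i(t))\le0$.

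Now fix $\sigma$ so small that the above statements hold and $\rho(\sigma)\le\gamma\sigma$. The linearized perturbations of $x_i$ converge uniformly to $y^\sigma$. So the remaining inequalities in (5) hold for large $i$, and the predicted change is at most $-\gamma\sigma/2$. □

## 5 Relations Between the Necessary Conditions

We first estimate the strength of a single level of the hierarchy.

**Theorem 5.1 (The Needle Count)** *Let the state constraints have order at least $q$, and take $\delta\ge0$. Suppose that the admissible process $(\bar x,\bar u)$ satisfies $(M_k)$ for some*

$$k\ge n\big(2N(A,\delta)+1\big)+1.$$

*Then, for each $\tau\in\mathcal T$ and $\omega\in\Omega$, there is a complementary multiplier on $[\tau,1]$ such that*

$$R_\tau(\lambda,\mu)+\big(-p(\tau)\cdot\Delta f(\tau,\omega)\big)^+\le2K\delta^q,\tag{8}$$

*where $K$ is the constant in (4). In particular, $\Theta(\bar x,\bar u)\le2K\delta^q$.*

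**Proof** For $\beta\in[0,1]$ and a relaxed control $u'$, let $y^*$ be given by (2) with $\xi=\beta\Delta f(\tau,\omega)$. For a complementary multiplier, the infimum of (3) over $(\beta,u')$ is minus the left side of (8), by measurable selection. The complementary multipliers form a weak* compact convex set. If none satisfies (8), the minimax theorem provides $(\beta,u')$ such that

$$\max_{j\in I}e_j\cdot y^*(1)\ \vee\ \max_l\max_{t\in A_l\cap[\tau,1]}c_l(t)\cdot y^*(t)<-2K\delta^q.\tag{9}$$

Since the inequality is strict, we may assume that $\beta>0$ and that $u'$ is an ordinary control.

Cover $A$ by $N(A,\delta)$ intervals of length $\delta$. Their endpoints divide $[\tau,1]$ into at most $2N(A,\delta)+1$ blocks. A block whose interior meets $A$ lies in one of the covering intervals, and so has length at most $\delta$.

On each block apply Lemma 3.1(a) to

$$F(s):=S(0,s)\Delta f(s,u'(s)),$$

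choosing the points $t_m$ in $\mathcal T$ and in the interior of the block. Place a needle with value $u'(t_m)$ and weight $\alpha_m$ at each of them. Add a first needle at $\tau$, with value $\omega$ and weight $\beta$. The packet has at most $k$ needles.

Its perturbation equals $y^*$ at every block endpoint, including $t=1$. Suppose that $t\in A_l$ is interior to a block. The contributions of earlier blocks to the two perturbations are equal. By (4), the current block contributes at most $K\delta^q$ in absolute value to $c_l(t)\cdot y^*(t)$. The same bound holds for the needles of this block up to time $t$, whether or not a needle at $t$ is counted, because their weights total at most $\delta$. It follows from (9) that we have a descent packet, contrary to $(M_k)$.

Finally, take any $\tau\in[0,1)$ and $\tau_i\downarrow\tau$ in $\mathcal T$. A multiplier on $[\tau_i,1]$ is also one on $[\tau,1]$, with $R_\tau\le R_{\tau_i}+C(\tau_i-\tau)$. The bound on $\Theta$ follows. □

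We now identify the limit of the hierarchy. Call $\tau\in[0,1)$ an *inward time* if some $\omega\in\Omega$ satisfies

$$c_l(\tau)\cdot f(\bar x(\tau),\omega)<0\quad\text{for every }l\text{ with }\tau\in A_l.\tag{10}$$

Every time in $[0,1)\setminus A$ is an inward time.

**Theorem 5.2 (The Limit of the Hierarchy)** *For an admissible process $(\bar x,\bar u)$, the following are equivalent.*

*(i) $(M_k)$ holds for every $k$.*

*(ii) For every inward time $\tau$, there is a complementary multiplier on $[\tau,1]$ that satisfies (1) and has no atom at $\tau$.*

*If $A$ has exactly $N<\infty$ points, both are equivalent to $(M_k)$ for $k=n(2N+1)+1$.*

**Proof** (ii) implies (i): First note that (1) holds at every $t\in\mathcal T\cap(\tau,1)$. To see this, average over $[t-\epsilon,t]$ and use the left continuity of $p$. If $\tau\in\mathcal T$ carries no atom, averaging from the right gives (1) at $\tau$ too.

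Suppose that there is a descent packet. By (7), $t_1$ is an inward time. Take the corresponding multiplier, and let $y(t)$ be the sum of $\alpha_mS(t,t_m)\Delta f(t_m,\omega_m)$ over $t_m\le t$. Then

$$\sum_j\lambda_je_j\cdot y(1)+\sum_l\int c_l\cdot y\,d\mu_l=\sum_m\alpha_m\,p(t_m)\cdot\Delta f(t_m,\omega_m)\ge0.\tag{11}$$

The descent property makes the left side negative, a contradiction.

(i) implies (ii): Let $\tau$ and $\omega$ satisfy (10), and take $\tau_i\downarrow\tau$ in $\mathcal T$. The left side of (8) is weak* lower semicontinuous in the multiplier. Apply Theorem 5.1 with $q=1$ and $\delta\downarrow0$. We obtain complementary multipliers on $[\tau_i,1]$, with costates $p_i$, that satisfy (1) and

$$p_i(\tau_i)\cdot f(\bar x(\tau_i),\omega)\ge p_i(\tau_i)\cdot\dot{\bar x}(\tau_i).\tag{12}$$

If $A$ is finite, the choice $\delta=0$ gives the same conclusion from the stated single level. The remaining argument therefore proves the last assertion as well.

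Fix $t\in\mathcal T$ with $t>\tau_i$. For small $\epsilon>0$, put $z_\epsilon(s):=\epsilon^{-1}(\bar x(s-\epsilon)-\bar x(s))$ on $[\tau_i,t]$. This function is bounded independently of $\epsilon$, and

$$\dot z_\epsilon(s)=\epsilon^{-1}\Delta f(s,\bar u(s-\epsilon))+O(1).$$

So $p_i\cdot\dot z_\epsilon\ge-C$ a.e., by (1). Admissibility gives $c_l\cdot z_\epsilon\le o(1)$, uniformly on $A_l\cap[\tau_i,t]$. Integration by parts yields

$$\begin{aligned}p_i(t)\cdot z_\epsilon(t)-p_i(\tau_i)\cdot z_\epsilon(\tau_i)&=\int_{\tau_i}^tp_i\cdot\big(\dot z_\epsilon-\nabla_xf(\bar x,\bar u)z_\epsilon\big)ds-\sum_l\int_{[\tau_i,t)}c_l\cdot z_\epsilon\,d\mu^i_l\\&\ge-C(t-\tau_i)-o(1).\end{aligned}$$

Let $\epsilon\downarrow0$ and use (12):

$$p_i(\tau_i)\cdot f(\bar x(\tau_i),\omega)\ge p_i(t)\cdot\dot{\bar x}(t)-C(t-\tau_i).\tag{13}$$

Along a subsequence, the multipliers converge weak* to a complementary multiplier $(\lambda,\mu)$ on $[\tau,1]$. Their costates converge at every $t\in(\tau,1)$ that is not an atom of $\mu$, so the limit satisfies (1).

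Suppose that all its mass lies in atoms at $\tau$. Then $p_i(t)\to0$ for $t>\tau$, and (13) gives

$$\sum_l\mu_l(\{\tau\})\,c_l(\tau)\cdot f(\bar x(\tau),\omega)\ge-C(t-\tau).$$

For $t$ near $\tau$ this contradicts (10). We may therefore delete the atoms at $\tau$ and renormalize, which preserves (1). □

**Comments.**

1. Statement (ii) contains the minimum principle. If $0$ is an inward time this is immediate. Otherwise a constraint is active at $0$, and a unit atom there is a multiplier.
2. Statement (ii) also contains $(M_1)$. The extra information discovered in [10] thus comes from the non-degenerate principle on terminal subintervals. A multiplier on $[0,1]$ need not supply it, since its restriction to $(\tau,1]$ may vanish. This happens in Example Two of [10].
3. Theorem 5.1 always gives $\Theta=O(k^{-q})$. If $N(A,\delta)=O(\delta^{-d})$ with $0<d<1$, it gives $O(k^{-q/d})$. If the contact times form a geometrically convergent sequence, together with its limit, the error is exponentially small in $k$.

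## 6 An Example

We show that the count in Theorem 5.1 cannot be improved, apart from constants. Take $q\ge1$ and any nonempty closed set $A\subset[\frac12,1]$. Choose nonnegative $C^\infty$ functions $a,\varphi,\chi$ on $R$ such that

- $a$ has zero set $A$, and $a\ge1$ on $[0,\frac38]$;
- $\varphi$ is supported in $[0,\frac14]$ and has integral $1$;
- $\chi=0$ on $(-\infty,\frac14]$ and $\chi=1$ on $[\frac38,\infty)$.

Consider the problem

$$\begin{cases}\text{Minimize } z_2(1)+\frac12(z_1(1)-2)^2\text{ subject to}\\ w^{(q)}=u_1+tz_1,\quad\dot z_1=\varphi(t)u_2,\quad\dot z_2=\varphi(t)u_3,\quad u\in[-3,3]^3,\\ \pm w(t)-\chi(t)z_2(t)-a(t)\le0\quad\text{for all }t\in[0,1],\\ \text{zero initial state.}\end{cases}$$

This problem is convex, and has processes that satisfy the constraints strictly. It takes the form (S), with (H1)–(H3), when time is adjoined as a state and the coefficient $t$ is smoothly cut off outside $[0,1]$. The constraints have order $q$, since $\varphi$ vanishes wherever $\chi$ or one of its derivatives does not. Admissibility forces $z_2(1)\ge0$, and the minimum cost is $0$.

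**Proposition 6.1** *Take $0<\delta\le1$ and $k\ge1$ with $(2k+1)(q+1)<N(A,\delta)$. There is an admissible ordinary process $(\bar x,\bar u)$, with contact set $A$, such that*

*(a) no admissible $k$-needle modification has lower cost, whatever the lengths of its needles, and so $(M_k)$ holds;*

*(b) $R_0(\lambda,\mu)\ge\frac14(\delta/2)^q$ for every multiplier on $[0,1]$.*

*In particular, if $A$ is infinite, no condition $(M_k)$ implies the minimum principle for this problem.*

**Proof** Put $\epsilon:=\frac12(\delta/2)^q$. Take $\bar u_2=2-\epsilon$, $\bar u_3=0$ and $\bar u_1(t)=-t\bar z_1(t)$. Then $\bar w\equiv0$ and $\bar z_2\equiv0$. The contact set is $A$ and the cost is $\epsilon^2/2$.

(a): Suppose that an admissible $k$-needle modification has lower cost. Its components $z_1$ and $z_2$ are constant on $[\frac12,1]$. Write these constants as $2-\epsilon+b$ and $s\ge0$. The cost inequality $s+\frac12(b-\epsilon)^2<\frac12\epsilon^2$ implies

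$$b>0,\qquad s<\epsilon b,\qquad s<\epsilon^2/2.\tag{14}$$

Covering $A$ greedily from the left, we find at least $N(A,\delta)$ points of $A$ with mutual distances exceeding $\delta$. At each of them $|w|\le s$. The endpoints of the needles divide $[\frac12,1]$ into at most $2k+1$ closed intervals. One of these, $J$, contains at least $q+2$ of the points.

On $J$ the function $w$ is a polynomial. Its divided difference of order $m$ at $m+1$ of the points is at most $s2^m/(m!\,\delta^m)$ in absolute value. Therefore

$$\min_J|w^{(m)}|\le s(2/\delta)^m\quad\text{for }m=q,\ q+1.$$

If the control is unmodified on $J$, then $w^{(q)}=tb\ge b/2$ there, whence $s\ge\epsilon b$. If $J$ lies within a needle, then $w^{(q+1)}=z_1\ge1$ there, whence $s\ge(\delta/2)^{q+1}\ge4\epsilon^2$. Each case contradicts (14). Theorem 4.1 now gives $(M_k)$.

(b): Take $u_2'=\bar u_2+1$, $u_3'=\epsilon/2$ and $u_1'(t)=\bar u_1(t)-t\int_0^t\varphi$. This control has values in $[-3,3]^3$. Let $y$ be given by (2), with $\tau=0$ and $\xi=0$. Its $w$-component vanishes. From time $\frac14$ on, its $z_1$- and $z_2$-components are $1$ and $\epsilon/2$. Hence

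$$e_0\cdot y(1)=-\epsilon/2,\qquad h_l(\bar x(t))+c_l(t)\cdot y(t)=-a(t)-\chi(t)\epsilon/2\le-\epsilon/2.$$

Integrating against any multiplier and using (3), we get $R_0\ge\epsilon/2$. □

## 7 A Strong Variation Algorithm

The algorithm below is conceptual, in the sense of Polak [11]. It assumes that the function $\rho$ of Proposition 3.1 is known. Maintaining admissibility through upper models of the constraints is an idea from nonlinear programming; see [2]. Here the margin at time $t$ depends only on the changes made before $t$.

**Algorithm.** Take an admissible ordinary process $(x_1,u_1)$ and positive integers $k_1,k_2,\dots$. Given $(x_i,u_i)$:

1. Let $\theta_i\le0$ be the infimum of the predicted change over all certified $k_i$-needle modifications of $u_i$, including the empty one.
2. If $\theta_i=0$, put $u_{i+1}=u_i$. Otherwise let $u_{i+1}$ be such a modification with predicted change at most $\theta_i/2$.

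**Theorem 7.1 (Convergence and Complexity)** *All iterates are admissible ordinary processes.*

*(i) Relaxed accumulation points exist. Each is admissible and satisfies $(M_k)$ for every $k\le\liminf k_i$. If $k_i\to\infty$, each satisfies statement (ii) of Theorem 5.2, and hence both the minimum principle and the first-order minimax condition.*

*(ii) Assume (H3), and let the state constraints have order at least $q$. There is a constant $C$ with the following property. If $0<\epsilon\le1$ and $k_i\ge C\epsilon^{-1/q}$ for all $i$, then $\Theta(x_i,u_i)>\epsilon$ for at most $C\epsilon^{-2}$ indices $i$.*

*(iii) Assume in addition that $f(x,u)=Mx+b(u)$, that all $g_j$ and $h_l$ are convex, and that some process satisfies all the inequality constraints strictly. If $k_i=k$ for all $i$, then*

$$g_0(x_i(1))-\inf(S)\le C\big(i^{-1}+k^{-q}\big).$$

*The set $\Omega$ need not be convex.*

The packets in Theorem 5.1 do not give a uniform step length, because their approximation error depends on how rapidly the current control oscillates. Lemma 3.1(b) removes this dependence.

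**Proposition 7.1** *Assume (H3), and let the state constraints have order at least $q$. Suppose that $(\bar x,\bar u)$ is admissible and $\Theta(\bar x,\bar u)>\epsilon$, where $0<\epsilon\le1$. Then $\bar u$ has a certified modification with at most*

$$(n+1)^2\big\lceil(4K/\epsilon)^{1/q}\big\rceil$$

*needles and with predicted change at most $-\epsilon^2/C$.*

**Proof** Choose $\tau$ with $\min R_\tau>\epsilon$. Apply the minimax theorem and (3), now over all multipliers on $[\tau,1]$, and approximate the resulting relaxed control. We obtain an ordinary control $u'$ such that the function $y^*$ given by (2), with $\xi=0$, satisfies

$$\begin{gathered}e_0\cdot y^*(1)\le-\epsilon,\qquad g_j(\bar x(1))+e_j\cdot y^*(1)\le-\epsilon\quad(j\ge1),\\ h_l(\bar x(t))+c_l(t)\cdot y^*(t)\le-\epsilon\quad(t\ge\tau).\end{gathered}\tag{15}$$

Divide $[\tau,1]$ into $\lceil(4K/\epsilon)^{1/q}\rceil$ equal blocks. Their length $\delta$ satisfies $2K\delta^q\le\epsilon/2$. Let $\sigma\le1$ be a power of $\frac12$, and put $F(s):=S(0,s)\Delta f(s,u'(s))$. In each block $J$, Lemma 3.1(b) provides at most $n+1$ disjoint intervals, of total length $\sigma|J|$, over which the integral of $F$ is $\sigma\int_JF$.

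Let $W$ be one of these intervals, with left endpoint $s_W$. By Carathéodory's theorem, there is a control $u''$ on $W$, with at most $n+1$ constant pieces, such that

$$\int_Wf(\bar x(s_W),u''(s))\,ds=\int_Wf(\bar x(s_W),u'(s))\,ds.$$

The map $s\to S(0,s)f(\bar x(s),u)$ is Lipschitz, uniformly in $u$. So replacing $u'$ by $u''$ changes $\int_WF$ by at most $C|W|^2$. These errors total at most $C\sigma^2$.

Insert all the constant pieces into $\bar u$. The number of needles is as stated, and $D(1)\le\sigma$. The linearized perturbation $y$ satisfies $|y-\sigma y^*|\le C\sigma^2$ at every block endpoint. At any time $t$, the current block contributes at most $K\sigma\delta^q$ in absolute value to each of $c_l(t)\cdot y(t)$ and $\sigma c_l(t)\cdot y^*(t)$, by (4). Thus

$$|c_l(t)\cdot(y(t)-\sigma y^*(t))|\le\sigma\epsilon/2+C\sigma^2\quad\text{for }t\ge\tau.$$

Combine this with (15) and $(1-\sigma)h_l(\bar x(t))\le0$. For a constant $C_1\ge1$ and $t\ge\tau$,

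$$h_l(\bar x(t))+c_l(t)\cdot y(t)+\rho(D(t))\le-\sigma\epsilon/2+C_1\sigma^2.$$

After enlarging $C_1$, the same bound holds for the endpoint expressions in (5) and for the predicted change. For $t<\tau$, (5) is admissibility of $\bar x$.

Choose $\sigma$ with $\epsilon/(8C_1)<\sigma\le\epsilon/(4C_1)$. The common bound is then at most $-\epsilon^2/(32C_1)$. □

**Proof of Theorem 7.1** Certification gives admissibility, and $g_0(x_{i+1}(1))\le g_0(x_i(1))+\theta_i/2$. Since the cost is bounded over all processes,

$$\sum_i|\theta_i|\le C.\tag{16}$$

(i): Accumulation points exist by compactness, and are admissible by uniform convergence. If one of them violated $(M_k)$ for some $k\le\liminf k_i$, Proposition 4.1 would give $\theta_i\le-\eta$ along a subsequence. This contradicts (16).

(ii): By Proposition 7.1, $\theta_i\le-\epsilon^2/C$ whenever $\Theta(x_i,u_i)>\epsilon$. Now use (16).

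(iii): Put $G_i:=g_0(x_i(1))-\inf(S)$. Take a multiplier for $(x_i,u_i)$ that minimizes $R_0$. The linearization of the dynamics is exact. So convexity and (3) give, for every trajectory $x'$,

$$\lambda_0\big(g_0(x'(1))-g_0(x_i(1))\big)+\sum_{j\ge1}\lambda_jg_j(x'(1))+\sum_l\int h_l(x')\,d\mu_l\ge-R_0.$$

Taking admissible $x'$, we get $\lambda_0G_i\le R_0$. Taking $x'$ to satisfy the constraints with margin $\gamma>0$, we get $C\lambda_0-\gamma(1-\lambda_0)\ge-R_0$. Hence either $R_0\ge\gamma/2$ or $\lambda_0\ge\gamma/(2C+2\gamma)$.

Since $G_i$ is bounded, there is $C_2$ such that $G_i\le C_2\min\{1,\Theta(x_i,u_i)\}$ in both cases. If $G_i>0$, apply Proposition 7.1 with $\epsilon=G_i/(2C_2)$. It shows that either $G_i\le Ck^{-q}$ or $G_{i+1}\le G_i-G_i^2/C$. In the second case $1/G_i$ increases by at least $1/C$. Since $G_i$ is nonincreasing, the estimate follows. □

**Comments.**

1. The order of needles in part (ii) is optimal. Take $A=[\frac12,1]$ and $\delta^{-1}=4(2k+1)(q+1)$ in Proposition 6.1. The resulting process has $\Theta\ge ck^{-q}$, where $c>0$ depends only on $q$. A method that accepts only admissible $k$-needle modifications of strictly lower cost cannot leave it. To guarantee $\Theta\le\epsilon$ from every admissible start, such a method needs $k\ge(c/\epsilon)^{1/q}$.
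2. The bounds count needles and iterations, not the arithmetic within an iteration. We do not claim that the iteration count is optimal. Also, $\Theta$ permits atoms at $\tau$, so non-degeneracy is asserted only for the accumulation points in part (i).

## 8 Single-Input Linear Systems

The example of Sect. 6 was designed to accommodate an arbitrary contact set. We now show that the same obstruction occurs with one control and one state constraint, and identify its cause. Write $\partial=d/dt$ and consider

$$(L)\ \begin{cases}\text{Minimize }\int_0^1L(t,x(t),u(t))\,dt\text{ subject to}\\ P(\partial)\zeta=u,\quad|u|\le1,\quad Q(\partial)\zeta\le d,\\ x=(\zeta,\dot\zeta,\dots,\zeta^{(\nu-1)}),\quad x(0)=x_0.\end{cases}$$

Here $P$ and $Q\ne0$ are coprime real polynomials, $P$ is monic of degree $\nu$, and $Q$ has degree $\nu-q$ with $q\ge1$. This is the general controllable and observable system with one input and one constrained output. Its transfer function is $Q/P$.

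We assume that $L$ is $C^1$ and convex in $u$, and that $x_0$ satisfies the state constraint strictly. The problem takes the form (S) when we adjoin time and the accumulated cost as states and cut off $L$ outside a bounded set. An ordinary process is *unsaturated* if $\sup_t|\bar u(t)|<1$.

**Theorem 8.1** *Consider problem (L), under the assumptions above.*

*(i) Suppose that $Q$ is constant. There is a number $k$, depending only on $P$, such that every unsaturated admissible process satisfying $(M_k)$ satisfies the minimum principle with $\lambda_0>0$, whatever its contact set.*

*(ii) Suppose that $Q$ is not constant. Let an unsaturated admissible process satisfy the minimum principle with $\lambda_0>0$, and with $\mu$ bounded below by a positive multiple of Lebesgue measure on an interval $J$ of positive length. Then there are a smooth function $\phi$ and a number $\eta_0>0$ with the following property. For every $k$ and $0<|\eta|\le\eta_0k^{-q}$, the process satisfies $(M_k)$, but not the minimum principle, for the running cost $L+\eta\phi(t)\zeta$.*

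**Proof** Choose $t_0\in(0,1)$ with $A\subset[t_0,1]$. For a bounded function $v$, let $\zeta_v$ solve $P(\partial)\zeta_v=v$ with zero initial data. The derivative of the cost in the direction $v$ is $\int_0^1\Gamma v\,dt$, where $\Gamma(t)$ is $L_u(t,\bar x(t),\bar u(t))$ plus a continuous function. The process is unsaturated and $L$ is convex in $u$. So the minimum condition for $(\lambda_0,\mu)$ is equivalent to

$$\lambda_0\int_0^1\Gamma v\,dt+\int Q(\partial)\zeta_v\,d\mu=0\quad\text{for all bounded }v.\tag{17}$$

(i): After scaling the constraint and, if necessary, changing signs, we may take $Q=1$. A needle at $t\in\mathcal T$, with value $\bar u(t)+\epsilon v$ and weight $1/\epsilon$, acts on $x$ as an impulse of size $v$. Its effect on the cost tends to $\Gamma(t)v$ as $\epsilon\downarrow0$. Consequently $(M_k)$ excludes any $k$ impulses, of either sign and at times in $\mathcal T$, such that $\sum\Gamma(t_m)v_m<0$ and both one-sided values of the response $\zeta$ are negative on $A$.

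There is a combination of at most $k_0$ impulses whose response is at most $-\frac12$ on $[t_0,1]$, where $k_0$ depends only on $P$. Indeed, $\nu$ impulses before $t_0$ reach the state $(-1,0,\dots,0)$ at time $t_0$, by controllability. The constant input $-P(0)$ maintains that state. Replace this input by impulses, using Lemma 3.1(a) on blocks of a sufficiently small fixed length.

Put $k:=k_0+\nu+1$. By adding a small multiple of this combination, we deduce from $(M_k)$ that

$$\sum\Gamma(t_m)v_m\ge0\tag{18}$$

for any $\nu+1$ or fewer impulses at times in $\mathcal T$ whose response has nonpositive one-sided values on $A$.

We apply (18) to exponential B-splines, as in the theory of generalized convex functions [8]. Let $B_\delta$ be the convolution of the functions $\delta^{-1}e^{\pi_it}1_{[0,\delta)}(t)$, where $\pi_1,\dots,\pi_\nu$ are the roots of $P$. A conjugate pair $a\pm ib$ contributes the factor

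$$\delta^{-2}e^{at}b^{-1}\sin\big(b\min\{t,2\delta-t\}\big)\quad\text{on }[0,2\delta].$$

So $B_\delta\ge0$ for small $\delta$. It is supported in $[0,\nu\delta]$, its integral tends to $1$, and $P(\partial)B_\delta$ consists of real impulses $v_0,\dots,v_\nu$ at $0,\delta,\dots,\nu\delta$.

Extend $\Gamma$ by zero beyond $1$, and apply (18) to the responses $\pm B_\delta(\cdot-t)$ when their sign permits. For a.e. $t>0$,

$$\sum_mv_m\Gamma(t+m\delta)\le0,\quad\text{with equality if }[t,t+\nu\delta]\cap A=\emptyset.$$

The integral of this sum against $\psi\in C_c^\infty(0,\infty)$ is $\int\Gamma\,(B_\delta*P(\partial)\psi)\,dt$, which tends to $\int\Gamma P(\partial)\psi\,dt$. Hence $\psi\to-\int\Gamma P(\partial)\psi\,dt$ is a nonnegative distribution supported in the compact set $A$. It is therefore a finite measure $\mu$.

This proves (17), with $\lambda_0=1$, for smooth $v$ vanishing near $0$, and by density for all bounded $v$. Normalizing $(1,\mu)$ completes the proof of (i).

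(ii): Scale the given multiplier so that $\lambda_0=1$ and $d\mu\ge\gamma\,dt$ on $J$, where $\gamma>0$. In this part, constants may depend on $J$ but not on $k$. Take a nonzero real solution $\zeta_*$ of $Q(\partial)\zeta_*=0$. Put $\phi:=\chi\zeta_*$, where $\chi\ge0$ is a nonzero smooth function supported in $J$.

Suppose that $(\lambda_0',\mu')$ satisfies the minimum principle for the perturbed problem, with $\eta\ne0$. Choose $\zeta_v$ smooth, zero near $0$ and equal to $\zeta_*$ on $[t_0,1]$. Relation (17) for the original problem gives $\int\Gamma v=0$. For the perturbed problem it then gives $\lambda_0'\eta\int\chi\zeta_*^2=0$, so that $\lambda_0'=0$. Next choose $v$ with $Q(\partial)\zeta_v=1$ on $[t_0,1]$. This gives $\mu'=0$, a contradiction.

It remains to verify $(M_k)$. Let $\zeta$ be the response to a packet of at most $k$ needles, taken to be zero before the first needle, and put $w:=Q(\partial)\zeta$. We claim that

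$$\max_J|\zeta|\le Ck^q\int_J|w|\,dt.\tag{19}$$

Write $P=P_1Q+P_2$, with $\deg P_1=q$ and $\deg P_2<\deg Q$. Between needles, $P(\partial)w=0$ and $P_2(\partial)\zeta=-P_1(\partial)w$.

The needle times divide $J$ into at most $k+1$ intervals. Let $E$ be the union of those of length at least $|J|/(2k+2)$, so that $|E|\ge|J|/2$. On each such interval $W$,

$$\int_W|w^{(i)}|\,dt\le C|W|^{-i}\int_W|w|\,dt\quad\text{for }i\le q.$$

To see this, rescale $W$ to unit length. The coefficients of the rescaled differential equations lie in a compact set, so the relevant norms on their solution spaces are uniformly equivalent. It follows that

$$\int_E|P_2(\partial)\zeta|\,dt\le Ck^q\int_J|w|\,dt.\tag{20}$$

By variation of constants, $\zeta=\zeta_0+\zeta_1$ on $J$, where $Q(\partial)\zeta_0=0$ and the derivatives of $\zeta_1$ of orders $0,\dots,\deg Q-1$ are bounded by $C\int_J|w|$. Thus (20) holds also for $\zeta_0$.

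Since $P_2$ and $Q$ are coprime, $P_2(\partial)\zeta_0$ is a nonzero analytic function whenever $\zeta_0\ne0$. The functions with values in $[0,1]$ and integral at least $|J|/2$ form a weak* compact subset of $L^\infty(J)$, which contains the indicator of $E$. By compactness, therefore,

$$\max_J|\zeta_0|\le C\int_E|P_2(\partial)\zeta_0|\,dt,$$

with $C$ independent of $E$. This proves (19).

Suppose now that the packet is a descent packet for the perturbed problem. Then $w\le0$ on $A$. By (11), applied to the original multiplier, the first-order change of the original cost is at least

$$-\int w\,d\mu\ge\gamma\int_J|w|\,dt.$$

By (19), the change of the perturbed cost is at least $(\gamma-C|\eta|k^q)\int_J|w|\,dt$. This is nonnegative when $|\eta|\le\eta_0k^{-q}$, with $\eta_0:=\gamma/C$. So there is no descent packet. □

## Conclusions

The first-order minimax condition is the first member of a hierarchy whose limit is the non-degenerate minimum principle on all terminal subintervals that start at an inward time. For $C^1$ problems with a fixed initial state and inequality constraints, the worst-case number of needles needed to approach the minimum principle is determined by the covering numbers of the contact set and the order of the constraints. Finite contact sets give a finite hierarchy, while each infinite closed subset of $[\frac12,1]$ is the contact set in a convex example where no finite level suffices. For the single-input linear problems of Sect. 8, the obstruction comes from the zeros of the transfer function.

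An admissible descent method with a fixed number of needles per iteration can therefore stall at a non-extremal process. Letting that number grow secures both of the conditions compared in [10], without a constraint qualification. Equality endpoint constraints, and the arithmetic cost of selecting the needles, have not been treated here.
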